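# A Short Analysis of the One-Size-Fits-All Conservative Bandit Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm GenCB of Du, Wang and Huang (2021) makes a standard bandit algorithm obey a sample-path reward constraint. Their main theorem asserts that a sublinear expected regret bound $B(T)$ then becomes $B(T)+C\Delta_0$, with $C$ independent of $T$. We derive this conclusion, with an explicit $C$, from one identity and one maximal inequality. The hypothesis needs a correction, because the theorem as printed is false: a supremum and an expectation must be exchanged in the definition of sublinear regret. The corrected hypothesis is necessary and sufficient for a $T$-independent conservative regret against every baseline. We verify it for the original multi-armed, linear and contextual combinatorial algorithms. Under the printed hypothesis we prove the bound $\gamma B(T)+C'\Delta_0$, with an explicit factor $\gamma>1$ that cannot be lowered.

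## 1 Introduction

| Setting | Du, Wang and Huang (2021) | This paper |
|---|---|---|
| Uniformly sublinear regret | $B(T)+C\Delta_0$ | $B(T)+C\Delta_0$, explicit $C$ |
| Sublinear expected regret only | $B(T)+C\Delta_0$ (false in general) | $\gamma B(T)+C'\Delta_0$, optimal $\gamma$ |
| CMAB | $\frac Hg\ln^2\frac{H}{\alpha\mu_0g}$ | $H\ln\frac Hg+\frac1g$ |
| CLB | $\frac{d^2S^2\lambda}{g}\ln^2\frac{dS\sqrt\lambda}{\alpha\mu_0g}$ | $\frac{G^2}{g}\ln^2\frac Gg$ |
| CCCB | $\frac{D^2}{g}\ln^2\frac{D}{\alpha\mu_0g}$ | $\frac{K^2}{g}+\frac{G^2}{g}\ln^2\frac{KG}{g}+Kd\ln\frac{K^2d}{g}$ |

*Table 1: Guarantees for GenCB. The first two rows bound the expected regret. The last three give the order of $\alpha\mu_0$ times the expected number of default plays. Here $g=\Delta_0+\alpha\mu_0$, $H=\sum_{i>1}\Delta_i^{-1}$, $D=K+P\sqrt\lambda Sd$ and $G=P(d+S\sqrt{d\lambda})$, with $P=1$ in CLB.*

A bandit learner has to try poor arms in order to rule them out. In a conservative bandit problem (CBP), it must pay for these trials from its own earnings: its total reward may never fall below a fraction $1-\alpha$ of what a known default arm would have paid. GenCB enforces this by pausing a standard algorithm, and playing the default arm, whenever one more zero reward would break the constraint.

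Theorem 1 of Du, Wang and Huang (2021), henceforth DWH, states that the pauses add only a constant to the expected regret. Their proof applies concentration at the last default play and then uses Jensen's inequality. This leaves the expected number of default plays on both sides of an inequality, which is solved by a maximization followed by an inversion. The calculation is repeated for each application.

We take a supremum over time *before* taking expectations. The noise is then the maximum of a process with negative drift, and Ville's inequality bounds its mean in one line. No good event, Jensen step or implicit inequality is needed.

This order of operations also exposes a gap. DWH apply the bound $B$, assumed at fixed times, at a random time that depends on the whole run. That step can fail, and so can their theorem. We therefore cannot prove the printed statement verbatim. We prove its full conclusion under a corrected hypothesis, and a sharp substitute under the printed one.

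The paper makes three contributions.

- We give a short proof of the bound $B(T)+C\Delta_0$ for the unmodified algorithm (Theorem 1).
- We verify its hypothesis for conservative multi-armed bandits (CMAB), conservative linear bandits (CLB) and conservative contextual combinatorial bandits (CCCB), obtaining the rates in Table 1 (Theorems 2–4).
- We determine what the printed hypothesis gives (Theorem 5), and show that the corrected one characterizes bounded conservative regret (Theorem 6).

### 1.1 Related Work

**Conservative Bandit Literature.** The switching rule of GenCB appears as the safe-playing strategy of Wu et al. (2016) for adversarial rewards, where the base algorithm must satisfy a time-uniform high-probability bound. Examining the last default play is a standard step (Kazerouni et al. 2017; DWH), and we keep it.

The closest simplified analysis is that of Yang et al. (2022). They define the *budget* of a sequence of policies as its largest cumulative deficit in mean reward, and bound it by maximizing a regret bound minus a linear function. Our quantity $\sup_mW_m$ below is the realized-reward version of their budget. Deb, Ghavamzadeh and Banerjee (2026) use time-uniform regret envelopes for conservative dueling bandits. The upper bounds in these two works concern other algorithms and hold with probability $1-\delta$, so converting them directly to expectations leaves a term $\delta T$.

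**Maximal Inequalities and Regret Tails.** Bounding a maximal deficit by an exponential supermartingale is the classical argument for Lundberg's ruin inequality and for the queueing bound of Kingman (1964). Fan and Glynn (2021) show that algorithms with small expected regret can have heavy regret tails. Our counterexample is an elementary instance of that phenomenon.

## 2 Problem Formulation

**Standard Bandit Problems (SBPs).** Each play of an arm $x\in\mathcal X$ returns a fresh sample from a distribution on $[0,\bar r]$ with mean $\mu_x$. Here $\bar r=1$, except in CCCB, where $\bar r=K$. Let $\mu_*=\max_x\mu_x$ and $\Delta_x=\mu_*-\mu_x$.

Run on its own, a standard algorithm $\mathcal A_S$ plays arms $X_1,X_2,\dots$ and receives rewards $Y_1,Y_2,\dots$. Its regret and accumulated noise are

$$R_m=\sum_{j\le m}(\mu_*-\mu_{X_j}),\qquad M_m=\sum_{j\le m}(\mu_{X_j}-Y_j).$$

The sequence $R_m$ is nondecreasing, and $M_m$ is a martingale.

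The expected regret is sublinear exactly when $\sup_m\mathbb E[R_m-\varepsilon m]<\infty$ for every $\varepsilon>0$. We call the regret **uniformly sublinear** if

$$\Phi(\varepsilon):=\mathbb E\Big[\sup_{m\ge0}\,(R_m-\varepsilon m)\Big]<\infty\qquad\text{for every }\varepsilon>0.$$

**Conservative Bandit Problems (CBPs).** The learner may also play a default arm $x_0$ with known constant reward $\mu_0\in(0,\mu_*)$. Given $\alpha\in(0,1)$, its rewards $r_1,r_2,\dots$ must satisfy

$$\sum_{s\le t}r_s\ge(1-\alpha)\mu_0t\qquad\text{for all }t.\tag{1}$$

Let $\mathcal R_T$ be the sum of the gaps of the first $T$ arms it plays, and let $N_0(T)$ count the default plays among them. Put

$$\Delta_0=\mu_*-\mu_0,\qquad g=\Delta_0+\alpha\mu_0=\mu_*-(1-\alpha)\mu_0\in(0,\bar r).$$

The *conservative regret* is $\Delta_0\,\mathbb E[N_0(T)]$.

## 3 A General Analysis of Conservative Bandits

This section proves the general bound and then applies it to the three problems.

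> **Algorithm 1: GenCB (DWH).** At each timestep $t=1,2,\dots$:
> - If $\sum_{s<t}r_s\ge(1-\alpha)\mu_0t$, play the arm proposed by $\mathcal A_S$ and give it the feedback (a *regular* play).
> - Otherwise, play $x_0$.

Default plays change neither the state of $\mathcal A_S$ nor the reward distributions. We may therefore generate the infinite run of $\mathcal A_S$ first, and let the $j$-th regular play of GenCB be $(X_j,Y_j)$.

We use two textbook inequalities. Hoeffding's lemma (1963) says that a centered variable $\eta$ confined to an interval of length $\bar r$ satisfies $\mathbb E[e^{\theta\eta}]\le e^{\theta^2\bar r^2/8}$. Ville's inequality (1939) says that if $\theta>0$, $Z_0=0$ and $e^{\theta Z_m}$ is a supermartingale, then $\Pr[\sup_mZ_m>z]\le e^{-\theta z}$. Integrating over $z>0$ gives

$$\mathbb E\Big[\sup_mZ_m\Big]\le1/\theta.\tag{2}$$

**Theorem 1.** *GenCB satisfies the constraint (1) on every sample path. If $\mathcal A_S$ has uniformly sublinear regret and $\mathbb E[R_T]\le B(T)$, then $\mathbb E[N_0(T)]\le C$ and*

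$$\mathbb E[\mathcal R_T]\le B(T)+C\Delta_0,\qquad\text{where}\quad C=\frac{\mu_0+\Phi(g/2)+\bar r^2/(4g)}{\alpha\mu_0}.$$

*Proof.* A regular play is made only if (1) would survive a zero reward, and a default play increases the slack in (1) by $\alpha\mu_0$. So (1) holds by induction.

The deficit of the first $m$ regular plays is

$$W_m:=(1-\alpha)\mu_0m-\sum_{j\le m}Y_j=\Big(R_m-\frac{gm}2\Big)+\Big(M_m-\frac{gm}2\Big).\tag{3}$$

After $m$ regular and $n$ default plays we have $t=m+n+1$, so the test fails exactly when $\alpha\mu_0(n+1)<\mu_0+W_m$. The first play is always a default play. Let $\sigma<T$ be the number of regular plays preceding the last default play up to time $T$. Then

$$\alpha\mu_0N_0(T)<\mu_0+W_\sigma\le\mu_0+\sup_mW_m.\tag{4}$$

The first bracket in (3) has expected supremum $\Phi(g/2)$. By Hoeffding's lemma, $e^{\theta(M_m-gm/2)}$ is a supermartingale for $\theta=4g/\bar r^2$. By (2), the second bracket therefore has expected supremum at most $\bar r^2/(4g)$. Hence $\mathbb E[N_0(T)]\le C$.

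Finally, $\mathcal R_T=R_{T-N_0(T)}+\Delta_0N_0(T)\le R_T+\Delta_0N_0(T)$. ∎

**Remark 1.** The unjustified step in DWH is $\mathbb E[R_\sigma]\le\mathbb E[B(\sigma)]$. If one regards it as an implicit hypothesis of their theorem, the proof above covers that reading too. Evaluate the first bracket of (3) at $\sigma$ to get

$$\mathbb E[R_\sigma-g\sigma/2]\le\sup_m\,(B(m)-gm/2).$$

This is finite for every sublinear $B$, and it replaces $\Phi(g/2)$ in $C$.

**Remark 2.** Suppose that $R_m\le\bar B(m)+\xi$ for all $m\ge1$, where $\bar B(m)=o(m)$ is deterministic and $\xi\ge0$ is integrable. Setting $\bar B(0)=0$, we get

$$\Phi(\varepsilon)\le\sup_{m\ge0}\,(\bar B(m)-\varepsilon m)+\mathbb E[\xi]<\infty.\tag{5}$$

The usual analyses of optimistic algorithms have this form, with $\xi$ paying for the rounds in which a confidence bound fails.

The three applications follow from (5), using the indices and confidence radii of DWH. Their proofs are in the supplementary material. We write $\operatorname{Log}z=\max\{1,\ln z\}$, and read the logarithms in Table 1 in the same way.

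### 3.1 Application to Conservative Multi-Armed Bandits (CMAB)

There are $K\ge2$ arms, arm 1 is the unique best arm, and $H=\sum_{i>1}\Delta_i^{-1}$. At its $m$-th play, UCB (Auer, Cesa-Bianchi and Fischer 2002) maximizes $\hat\mu_i+\sqrt{2\ln m/n_i}$. Here $n_i$ is the number of earlier plays of arm $i$ and $\hat\mu_i$ is their mean reward. Unplayed arms have index $+\infty$.

**Theorem 2.** *UCB has uniformly sublinear regret, and GenCB with UCB satisfies (1) and*

$$\mathbb E[\mathcal R_T]\le8H\ln T+2H+\frac{\Delta_0}{\alpha\mu_0}\Big(8H\ln\frac{16H}g+\frac1{4g}\Big).$$

**Remark 3.** This implies Theorem 2 of DWH. It saves a logarithm, and $H$ is no longer multiplied by $1/g$.

### 3.2 Application to Conservative Linear Bandits (CLB)

Here $\mathcal X\subset\mathbb R^d$ is compact and $\mu_x=x^\top\theta^*$, with $\|x\|_2\le L$ and $\|\theta^*\|_2\le S$. Fix $\lambda\ge\max\{1,L^2\}$. Summing over the feature–reward pairs $(x,y)$ seen in the first $m$ plays, let

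$$V_m=\lambda I+\sum xx^\top,\qquad\hat\theta_m=V_m^{-1}\sum yx.$$

Write $\|x\|_V=\sqrt{x^\top Vx}$. At its $m$-th play, LinUCB (Abbasi-Yadkori, Pál and Szepesvári 2011) maximizes the index

$$x^\top\hat\theta_{m-1}+\beta_m\|x\|_{V_{m-1}^{-1}},\qquad\beta_m=\sqrt{d\ln\big(2m^2(1+mKL^2/\lambda)\big)}+\sqrt\lambda S,\tag{6}$$

with $K=1$. This index is the maximum of $x^\top\theta$ over the confidence ellipsoid.

**Theorem 3.** *LinUCB has uniformly sublinear regret. With $G=d+S\sqrt{d\lambda}$, GenCB with LinUCB satisfies (1) and*

$$\mathbb E[\mathcal R_T]=O\Big(G\sqrt T\operatorname{Log}T+\frac{G^2\Delta_0}{\alpha\mu_0g}\operatorname{Log}^2\frac Gg\Big).$$

**Remark 4.** Our implied constant is absolute, whereas the first term of DWH suppresses the dependence on $S\sqrt\lambda$. For $S\sqrt\lambda\ge1$ we have $G^2\le4d^2S^2\lambda$, so we recover the conservative regret in their Theorem 3.

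### 3.3 Application to Conservative Contextual Combinatorial Bandits (CCCB)

An arm is now a subset $A$ of $K$ base arms with features $x_e$. The norm bounds and $\lambda$ are as in CLB. Playing $A$ yields a reward in $[0,K]$ with mean $f(A,w^*)$, where $w_e^*=x_e^\top\theta^*$. It also reveals a base reward in $[0,1]$ with mean $w_e^*$ for each $e\in A$.

We take the base rewards to be independent, which is what justifies the radius in (6). The function $f$ is nondecreasing in $w$ and satisfies

$$|f(A,w)-f(A,w')|\le P\Big(\sum_{e\in A}(w_e-w'_e)^2\Big)^{1/2}.$$

C2UCB (Qin, Chen and Zhu 2014) maximizes $f(A,\bar w)$, where $\bar w_e$ is the index (6) of $x_e$, computed from all base observations so far.

**Theorem 4.** *C2UCB has uniformly sublinear regret. With $G=P(d+S\sqrt{d\lambda})$, GenCB with C2UCB satisfies (1) and*

$$\mathbb E[\mathcal R_T]=O\bigg((G\sqrt T+Kd)\operatorname{Log}(KT)+\frac{\Delta_0}{\alpha\mu_0}\Big(\frac{K^2}g+\frac{G^2}g\operatorname{Log}^2\frac{KG}g+Kd\operatorname{Log}\frac{K^2d}g\Big)\bigg).$$

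**Remark 5.** Suppose $P\ge1$, $S\sqrt\lambda\ge1$ and $g\le1$. With $D=K+P\sqrt\lambda Sd$, we have $G\le2D$, $Kd\le D^2$ and $\Delta_0\le1$. The conservative regret is then $O\big(\frac{D^2}{\alpha\mu_0g}\operatorname{Log}^2\frac Dg\big)$, which is within the bound in Theorem 4 of DWH. For other parameter values we claim only the displayed bound.

## 4 Conservative Bandits without Uniformity

We now return to the printed hypothesis, and then show that our correction is forced.

### 4.1 The Sharp Bound under Expected Regret Alone

Let

$$\gamma=\frac g{\alpha\mu_*}=1+\frac{(1-\alpha)\Delta_0}{\alpha\mu_*}>1.$$

**Theorem 5.**

*(a) If $\mathbb E[R_T]\le B(T)$, then GenCB satisfies*

$$\mathbb E[\mathcal R_T]\le\gamma B(T)+C'\Delta_0,\qquad\text{where}\quad C'=\frac{\mu_0+\bar r\mu_*/(2g)}{\alpha\mu_0}.$$

*(b) For all $0<\mu_0<\mu_*\le1$ and $\alpha\in(0,1)$, there are a two-armed problem and an algorithm with $\mathbb E[R_T]\le B(T):=\mu_*(1+\ln T)$ for which GenCB has*

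$$\mathbb E[\mathcal R_T]\ge\gamma\mu_*\ln(\alpha T)\qquad\text{for all }T\ge1/\alpha.$$

*In this example $\mathbb E[\mathcal R_T]-B(T)\to\infty$. Thus Theorem 1 of DWH is false as printed, and $\gamma$ cannot be lowered in (a).*

*Proof.* (a) Let $\kappa=(1-\alpha)\mu_0/\mu_*$ and $Z_m=\sum_{j\le m}(\kappa\mu_{X_j}-Y_j)$, so that $W_m=\kappa R_m+Z_m$. Take $\theta=2(1-\kappa)/\bar r=2g/(\bar r\mu_*)$. For $y\in[0,\bar r]$,

$$e^{-\theta y}\le1-\theta y+\theta^2y^2/2\le1-\theta\kappa y.$$

Given the past and $X_j$, the mean of $e^{-\theta Y_j}$ is therefore at most $e^{-\theta\kappa\mu_{X_j}}$. So $e^{\theta Z_m}$ is a supermartingale. By (2), (4) and $R_\sigma\le R_T$,

$$\alpha\mu_0\,\mathbb E[N_0(T)]\le\mu_0+\kappa B(T)+\frac{\bar r\mu_*}{2g}.$$

Insert this into $\mathbb E[\mathcal R_T]\le B(T)+\Delta_0\mathbb E[N_0(T)]$, and note that $1+\kappa\Delta_0/(\alpha\mu_0)=\gamma$.

(b) Let arms 1 and 2 pay $\mu_*$ and $0$ deterministically. The algorithm draws an integer $U\ge1$ with $\Pr[U\ge j]=1/j$. It plays arm 2 for $U$ rounds and arm 1 thereafter. Then $\mathbb E[R_T]=\mu_*\sum_{j\le T}1/j\le B(T)$.

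For $j\le U$, all regular rewards before the $j$-th are zero. GenCB thus makes its $j$-th regular play after exactly $\lceil(1-\alpha)j/\alpha\rceil$ default plays, that is, at timestep $\lceil j/\alpha\rceil$.

Put $J=\min\{U,\lfloor\alpha T\rfloor\}$. By time $T$, GenCB has played arm 2 at least $J$ times and $x_0$ at least $(1-\alpha)J/\alpha$ times. Hence

$$\mathbb E[\mathcal R_T]\ge\Big(\mu_*+\frac{1-\alpha}\alpha\Delta_0\Big)\mathbb E[J]=\gamma\mu_*\sum_{j\le\lfloor\alpha T\rfloor}\frac1j\ge\gamma\mu_*\ln(\alpha T).\qquad∎$$

**Remark 6.** The algorithm need not know the best arm. Let it start UCB after its $U$ plays of arm 2. It then has logarithmic expected regret on every instance. On the instance above with $\mu_*=1$, inequality (7) below gives $B(T)=9\ln T+3$. The lower bound is unchanged, and for $\mu_0=1/2$ and $\alpha=1/20$ it equals $10.5\ln(T/20)$.

### 4.2 Necessity of Uniformly Sublinear Regret

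**Theorem 6.** *Fix a standard problem with $\mu_*>0$ and an algorithm $\mathcal A_S$. The conservative regret of GenCB is bounded in $T$ for every $\mu_0\in(0,\mu_*)$ and $\alpha\in(0,1)$ if and only if $\mathcal A_S$ has uniformly sublinear regret.*

*Proof.* Sufficiency is part of Theorem 1. For necessity, recall that the test passes once $\alpha\mu_0(n+1)\ge\mu_0+W_m$. Every regular play is therefore eventually made, and so $\sup_mW_m\le\alpha\mu_0\sup_TN_0(T)$. The right side is integrable by monotone convergence. By (3),

$$R_m-2gm=W_m+(-M_m-gm).$$

The last bracket has an integrable supremum, by Hoeffding's lemma and (2). Thus $\Phi(2g)<\infty$. Since $\Phi$ is nonincreasing and $g$ can be made arbitrarily small, the regret is uniformly sublinear. ∎

## 5 Conclusion and Future Works

GenCB plays the default arm just often enough to cover the largest deficit of the standard algorithm. Bounding the mean of that deficit directly gives a short proof of the $T$-independent conservative regret, and identifies exactly when it holds.

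We have not treated the mean-variance extension of DWH, whose constraint is not additive. It would also be useful to know which randomized methods, such as Thompson sampling, have uniformly sublinear regret.

## Supplementary Material

This material is used only for the applications and Remark 6. Sections B and C are the standard arguments of Auer et al. (2002), Abbasi-Yadkori et al. (2011) and Qin et al. (2014), written pathwise so that (5) applies.

### A Technical Tools

**Lemma 1.** *For $c,k,\varepsilon,m>0$,*

$$c\ln(km)-\varepsilon m\le c\ln\frac{kc}\varepsilon-c,\qquad c\sqrt m\ln(km)-\varepsilon m\le\frac{c^2}\varepsilon\operatorname{Log}^2\frac{kc^2}{\varepsilon^2}.$$

*Proof.* The first inequality is $\ln y\le y-1$ at $y=\varepsilon m/c$.

For the second, put $y=\varepsilon\sqrt m/c$ and $a=\operatorname{Log}(kc^2/\varepsilon^2)$. Since $2\ln y\le2y/e\le3y/4$, the left side is at most

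$$\frac{c^2}\varepsilon\,(ay+2y\ln y-y^2)\le\frac{c^2}\varepsilon\Big(ay-\frac{y^2}4\Big)\le\frac{c^2a^2}\varepsilon.\qquad∎$$

**Fact 1** (Abbasi-Yadkori et al. 2011, Theorem 2). *Let $z_1,z_2,\ldots\in\mathbb R^d$ be predictable. Let $y_s=z_s^\top\theta^*+\eta_s$, where $\|\theta^*\|_2\le S$ and $\eta_s$ is adapted and conditionally $\frac12$-sub-Gaussian. With probability at least $1-\delta$, for all $n\ge0$, the matrix $V=\lambda I+\sum_{s\le n}z_sz_s^\top$ and the estimate $\hat\theta=V^{-1}\sum_{s\le n}y_sz_s$ satisfy*

$$\|\hat\theta-\theta^*\|_V\le\tfrac12\sqrt{\ln(\det V/\lambda^d)+2\ln(1/\delta)}+\sqrt\lambda S.$$

### B Proof for CMAB

*Proof of Theorem 2.* Let $\hat\mu_{i,n}$ be the mean of the first $n$ samples of arm $i$, and let $c_{j,n}=\sqrt{2\ln j/n}$. For $i>1$, call round $j$ *bad for $i$* if some $1\le n<j$ has

$$\hat\mu_{i,n}>\mu_i+c_{j,n}\quad\text{or}\quad\hat\mu_{1,n}<\mu_1-c_{j,n}.$$

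By Hoeffding's inequality, each of these events has probability at most $j^{-4}$. The total number $F_i$ of rounds bad for $i$ thus satisfies $\mathbb E[F_i]\le\sum_{j\ge2}2j^{-3}<1$.

Suppose arm $i$ is played in a round $j\le m$ that is not bad for $i$, after $n\ge1$ earlier plays. Its index is at most $\mu_i+2c_{j,n}$, and the index of arm 1 is at least $\mu_1$. So $n\le8\ln m/\Delta_i^2$.

Arm $i$ is therefore played at most $8\ln m/\Delta_i^2+1+F_i$ times in the first $m$ rounds. Since $\Delta_i\le1\le\Delta_i^{-1}$, for all $m\ge1$ we have

$$R_m\le8H\ln m+\xi,\qquad\xi=\sum_{i>1}\Delta_i(1+F_i),\qquad\mathbb E[\xi]\le2H.\tag{7}$$

By (5), the regret is uniformly sublinear, and Lemma 1 gives $\Phi(g/2)\le8H\ln(16H/g)-6H$. Apply Theorem 1 with $B(T)=8H\ln T+2H$, using $\mu_0\le6H$. ∎

### C Proof for CLB and CCCB

*Proof of Theorems 3 and 4.* We use $K$ only as a bound on the size of an arm and on its reward. The argument therefore covers CLB, with singleton arms, $f(\{x\},w)=w_x$ and $K=P=1$.

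Put $\ell_m=\ln(2Km)$. The eigenvalues of $V_m$ are at most $\lambda+mKL^2$, and $L^2\le\lambda$. Hence

$$\ln\frac{\det V_m}{\lambda^d}\le d\ln\Big(1+\frac{mKL^2}\lambda\Big)\le d\ell_m,\qquad\beta_m\le(\sqrt d+\sqrt\lambda S)\sqrt{3\ell_m}.$$

Call round $j$ *bad* if $\|\hat\theta_{j-1}-\theta^*\|_{V_{j-1}}>\beta_j$. Apply Fact 1 to the base observations, listed one at a time, with $\delta=1/(2j^2)$. The resulting radius is at most $\beta_j$, so round $j$ is bad with probability at most $1/(2j^2)$. The total number $F$ of bad rounds has $\mathbb E[F]\le\pi^2/12<1$.

Let $A_j$ be the arm played in round $j$, and let $u_j=\sum_{e\in A_j}\|x_e\|^2_{V_{j-1}^{-1}}$. If round $j$ is not bad, then $0\le\bar w_e-w_e^*\le2\beta_j\|x_e\|_{V_{j-1}^{-1}}$ for every $e$. For an optimal arm $A_*$, this gives

$$f(A_*,w^*)\le f(A_*,\bar w)\le f(A_j,\bar w)\le f(A_j,w^*)+2P\beta_j\sqrt{u_j}.$$

Every positive semidefinite $Q$ has $\det(I+Q)\ge1+\operatorname{tr}Q$. Hence $\det V_j\ge(1+u_j)\det V_{j-1}$, as observed by Oetomo et al. (2019). Together with $\min\{1,u\}\le2\ln(1+u)$, this yields

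$$\sum_{j\le m}\min\{1,u_j\}\le2d\ell_m.$$

Split the first $m$ rounds into three groups.

- Bad rounds cost at most $KF$ in total.
- At most $2d\ell_m$ rounds have $u_j>1$, and each costs at most $K$.
- By Cauchy–Schwarz, the remaining rounds cost at most $2P\beta_m\sqrt{2md\ell_m}\le5G\sqrt m\,\ell_m$.

Thus, for all $m\ge1$,

$$R_m\le(5G\sqrt m+2Kd)\ln(2Km)+KF.$$

By (5), the regret is uniformly sublinear. Applying both parts of Lemma 1 with $\varepsilon=g/4$ gives

$$\Phi(g/2)\le\frac{100G^2}g\operatorname{Log}^2\frac{800KG^2}{g^2}+2Kd\ln\frac{16K^2d}g.$$

Theorem 4 now follows from Theorem 1 with $\bar r=K$ and $B(T)=(5G\sqrt T+2Kd)\ln(2KT)+K$, since $\mu_0\le K^2/g$. For Theorem 3, set $K=P=1$ and use $g\le1\le d\le G$. ∎
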